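# Minimizing Uncertainty after Interactive Queries: Pairwise AND Queries Can Simulate Any Circuit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of choosing the next item to verify in a probabilistic and-or pipeline, when the earlier answers are drawn from the pipeline's own distribution and additive error is allowed. We show that interaction alone can make this problem hard. On a pipeline made of fair coins and their pairwise ANDs, a suitably designed polynomial-time querying strategy can reproduce the posterior of any polynomial-size circuit, up to inverse-polynomial error. As a consequence, some efficient strategy makes the next query hard to choose within additive error $n^{1-\varepsilon}$ on $n$ nodes if and only if one-way functions exist. Estimating the uncertainty left by a given strategy is SZK-complete. If learning parity with noise is hard, two rounds of queries can already make the next query hard to choose. On the positive side, for depth-two AND pipelines with at most two parents per output, we sample the posterior exactly in expected polynomial time after any strategy that leaves a bounded number of confirmed items with unqueried outputs.

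## 1 Introduction

This paper is about debugging a data pipeline by asking a human to verify items. Dalvi, Parameswaran and Rastogi [11] model an execution as a dag of AND and OR nodes with confidences, and ask which queries best reduce the uncertainty of the outputs. In their interactive problem, INCR, some queries have been answered and we must pick the next. They solve it in linear time on trees, and prove that it is PP-hard on the next class in their hierarchy, AND dags of depth two.

That result does not tell us whether a debugging session can actually get stuck. In its proof, the candidate queries differ in value by an exponentially small amount. Other hardness results for inference tolerate large errors, but let an adversary choose the answers [10, 22]. In a session, the answers come from the model and a nearly best query is good enough. We therefore ask: *can a sequence of truthfully answered queries on a simple pipeline lead to a state in which no efficient algorithm finds a good next query?*

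**Example 1.1.** *An extractor produces $N$ records, each correct independently with probability $1/2$. A join outputs every pair of records, and a pair is correct when both its records are. Suppose earlier answers have made it almost certain that exactly one of two groups $x^0,x^1$ contains a correct record, and likewise for two groups $y^0,y^1$. This defines two unknown bits $x$ and $y$. Now query all pairs between $x^0$ and $y^1$, and all pairs between $x^1$ and $y^0$. If every answer is "incorrect", we have learned that $x=y$ without learning either bit. If some answer is "correct", both bits are revealed.*

We show that such bits can be created by queries, that the risk of revealing them can be made small, and that any circuit can be evaluated on them. Thus the pipeline of Example 1.1, which encodes no computation of its own, can be steered into the posterior of an arbitrary efficiently samplable model. Table 1 lists the consequences.

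| Pipelines | Strategy | Next query, on answers drawn from the model | Evaluating the strategy |
|---|---|---|---|
| Pair pipelines | At most $r$ loose ends, $r$ fixed | Expected polynomial time, error $1/\mathrm{poly}(n)$ | |
| Fair pair pipelines | Two rounds | Can be hard for error $n^{1-\varepsilon}$, assuming LPN | |
| Fair pair pipelines | Polynomial time | Can be hard for error $n^{1-\varepsilon}$ iff one-way functions exist | SZK-complete |
| All and-or dags | Polynomial time | Can be hard for error $1$ iff one-way functions exist | SZK-complete |

Table 1: Summary of results. Errors are additive. Terms are defined in Sections 2 and 7.

Our hard strategies are designed for the purpose. The results concern INCR as posed in [11], where the earlier queries are arbitrary. We do not claim that the greedy strategy reaches a hard state.

### 1.1 Related Work

The closest work is [11]. Krause and Guestrin [19] compute optimal interactive plans on chains and prove worst-case hardness on polytrees. With worst-case evidence, approximate inference is NP-hard [10]. When all answers in Example 1.1 are negative, the posterior is the hard-core model on the graph of queried pairs, whose worst-case threshold is due to Weitz [23] and Sly [22]. Those answers are exponentially unlikely on the hard graphs.

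Less is known for evidence drawn from the model. Moitra [20] samples posteriors of two-layer networks under a local lemma condition. Coja-Oghlan et al. [9] give low-degree evidence of hardness for non-adaptive group testing with large pools. Gupta et al. [14] derive hardness of posterior sampling from one-way functions by building the function into the prior. Our prior is uniform, and the function is built by the choice of queries. Hardt and Ullman [15] show that adaptivity causes cryptographic hardness in a different task, answering statistical queries about an unknown distribution.

Several of our tools come from other areas. Preparing small states by repeated trials, connecting them by an operation that fails by revealing a bit, and protecting bits by parity shares follow linear-optical quantum computing [7, 13]. Our gates use Beaver's circuit randomization [5]. The two-round construction uses a sparse encoding of linear maps in the style of Applebaum, Ishai and Kushilevitz [4], and the expander-based refreshing of leakage-resilient circuits [1, 3].

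The sampler of Section 7 belongs to a known family of recursive perfect samplers [17, 2, 8], and follows Weitz's recursion. Our contribution there is its analysis on interactive histories, with no bound on degrees or probabilities. The analysis counts recursion paths in the spirit of Yoshida, Yamamoto and Ito [24].

## 2 Problem Statement

**Pipelines:** We use the model of [11]. A pipeline $G\in\mathrm{DAG}$ has $n$ nodes. Each node $v$ has a label $\wedge$ or $\vee$, and an independent bit $X(v)$ that is 1 with rational probability $p(v)$. The node is *correct*, written $Y(v)=1$, if $X(v)=1$ and all of its parents (for $\wedge$) or at least one of them (for $\vee$) are correct. For a *source*, which has no parents, $Y(v)=X(v)$. A query to a leaf $q$ returns $Y(q)$. Other nodes are queried through an attached leaf of probability 1.

In a *pair pipeline*, every node is either a source or an $\wedge$ leaf whose parents are one or two sources. Such pipelines lie in the class $\mathrm{DAG}(2,\wedge)$ of [11]. A pair pipeline is *fair* if its sources have probability $1/2$ and its leaves have probability 1. Let $\mathcal P_N$ be the fair pair pipeline with $N$ sources and one leaf for each set of one or two sources.

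**Strategies:** A strategy $\sigma$ is a randomized algorithm that issues queries in rounds, where each round may depend on earlier answers. It is run on $X$ drawn from the model. Its *history* $\tau$ consists of its queries, the answers and all of its coins. In particular, a strategy has no secrets.

**Uncertainty:** The metric $p(1-p)$ of [11] is a variance. Summing over the leaves $l$, define
$$I(q\mid\tau)=\sum_l \mathbb E\big[\mathrm{Var}(Y(l)\mid\tau,Y(q))\,\big|\,\tau\big],\qquad I(\sigma)=\sum_l\mathbb E\,\mathrm{Var}(Y(l)\mid\tau).$$

**Problem 1 (INCR with error $\gamma$).** *Given $G$ and $\tau$, find $q$ with $I(q\mid\tau)\le\min_{q'}I(q'\mid\tau)+\gamma$.*

**Problem 2 (EVAL).** *Given $G$, a strategy $\sigma$ as a circuit with a unary bound on its number of queries, and an integer $a$, distinguish $I(\sigma)\le a$ from $I(\sigma)\ge a+1$.*

A *family* consists of a pipeline generator and a strategy, both running in time polynomial in a parameter $\kappa$. It is *$\gamma$-hard* if every randomized polynomial-time algorithm, for all large $\kappa$, solves Problem 1 with probability less than $2/3$. The probability is over the pipeline, the history and the algorithm.

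**The LPN assumption:** Let $A$ be a uniform binary matrix with $\kappa$ columns and polynomially many rows, let $s$ be uniform, and let $e$ have independent entries that are 1 with probability $1/4$. The assumption is that $(A,As+e)$ is computationally indistinguishable from uniform. All sums of bits are modulo 2.

**Distances:** Distances between laws are in total variation. We ignore the exponentially small error of simulating rational probabilities with fair bits. We use two standard facts.

- **(F1)** For a bit $Y$, the quantity $\mathbb E\,\mathrm{Var}(Y\mid Z)$ is the minimum of $\mathbb E(Y-\phi(Z))^2$ over $[0,1]$-valued $\phi$. It therefore changes by at most $\delta$ when the law of $(Y,Z)$ changes by $\delta$.
- **(F2)** If two laws of $(\tau,X)$ are within $\delta$, their conditional laws given $\tau$ are within $2\delta$ on average.

By (F1), knowing the posterior law of each pair $(Y(l),Y(q))$ within $\gamma/(2n)$ gives every $I(q\mid\tau)$ within $\gamma/2$. Hoeffding's inequality then yields:

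**Lemma 2.1 (Samples Suffice).** *Given $O(n^2\gamma^{-2}\log(n/\delta))$ independent samples from a law within $\gamma/(4n)$ of the posterior, we can solve INCR with error $\gamma$ with probability $1-\delta$.*

## 3 Summary of main results

Our central result is Theorem 5.1, which simulates any circuit by queries to $\mathcal P_N$ and needs no assumption. From it we derive the equivalence with one-way functions (Theorem 5.3) and the SZK-completeness of EVAL (Theorem 5.4). In both senses, fair pair pipelines are as hard as arbitrary and-or dags.

Theorem 6.1 obtains hardness in two rounds under LPN. Theorem 7.1 gives a condition on an interactive strategy that rules hardness out. It also shows that two rounds is the fewest possible for pair pipelines.

Complementing all bits turns AND into OR and preserves variances. Hence the hardness results also hold for $\mathrm{DAG}(2,\vee)$, and Theorem 5.1 holds for noiseless group testing with prevalence $1/2$ and pools of at most two items.

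## 4 Hidden Bits

We first build three devices inside $\mathcal P_N$.

### 4.1 Blocks

We divide the sources into disjoint *blocks*. A block is *active* if it contains a correct source. To *probe* two blocks, we query every leaf with one parent in each. The probe is *positive*, meaning that some answer is 1, exactly when both blocks are active. To *open* a block, we query all of its sources.

Given which blocks are active, the contents of the active blocks are independent uniform nonzero strings. Our strategies only probe and open blocks, and their decisions use only what they learn about activity. So the individual answers can be generated from the block-level outcomes, by drawing the contents of a block when it is first shown to be active. An active block that no answer 1 has touched remains a uniform nonzero string, independent of the history and of all other blocks.

### 4.2 Cells

Fix a constant $k$, a nonempty set $\Omega\subseteq\{0,1\}^k$, and integers $0\le\ell(\omega)\le b$. Let $\pi$ be the law on $\Omega$ with $\pi(\omega)\propto2^{\ell(\omega)}$. A *cell* for $\pi$ has:

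- a *state block* of $b+\ell(\omega)$ sources for each $\omega\in\Omega$;
- two *rails* $R_j^0,R_j^1$, blocks of $b$ sources each, for each bit $j\le k$.

To test the cell, we probe every two state blocks, the two rails of every bit, and each state block $\omega$ with each rail $R_j^{1-\omega_j}$. The cell *passes* if no probe is positive. It *holds* $\omega$ if its active blocks are exactly the state block $\omega$ and the rails $R_j^{\omega_j}$.

All passing assignments of the sources are equally likely. The number that hold $\omega$ is
$$(2^{b+\ell(\omega)}-1)(2^b-1)^k=(1-O(2^{-b}))\,2^{(k+1)b+\ell(\omega)}.$$
Every other passing assignment has at most $k$ active blocks, of which at most one is a state block. There are $O(2^{kb+\max\ell})$ of these. Finally, the cell has $O(b)$ sources and the all-zero assignment passes. Thus we have:

**Lemma 4.1 (Cells).** *A cell passes with probability at least $2^{-O(b)}$. Given that it passes, its law is within $O(2^{-b})$ of that of a cell holding $\omega\sim\pi$.*

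To *prepare* $u$ cells with total error $\delta$, take $b=\Theta(\log(u/\delta)+\max\ell)$ and test $2^{\Theta(b)}$ copies of each in round one. Keep the first passing copy of each, and open the discarded copies in round two. Given these answers, the kept cells are independent. Up to distance $\delta$, we may therefore assume that they all exist and hold independent samples of their laws. We call this the *ideal experiment*.

Let $x,y$ be two bits held in cells, with rails $x^0,x^1,y^0,y^1$. To *compare* them with guess $c\in\{0,1\}$, we probe $(x^0,y^{1+c})$ and $(x^1,y^c)$. If $x+y=c$, neither probe is positive. Otherwise one is, and it reveals both bits.

Comparisons let us assemble larger cells. Consider a circuit of $g$ two-input gates on $O(g)$ fair input bits. Prepare a one-bit cell for each input. For each gate, prepare a three-bit cell holding two fair bits and the gate's value on them. In round two, compare each gate input with the bit that should feed it, using guess 0. Whatever the circuit's inputs are, all comparisons agree with probability $2^{-2g}$. Given that they agree, the cells therefore hold an evaluation of the circuit on uniform inputs. We try enough copies in parallel, keep the first that agrees, and open the others in round three.

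**Lemma 4.2 (Large Cells).** *In two rounds we can prepare $u$ independent evaluations of given $g$-gate circuits on uniform inputs, with total error $\delta$, using $\mathrm{poly}(u,2^g,1/\delta)$ sources.*

### 4.3 Ports

A *port* with value $x$ consists of $m$ bits $x_1,\dots,x_m$ that, given everything else, are uniform subject to having sum $x$. To *join* two ports with values $x$ and $y$, we compare $x_i$ with $y_i$ for each $i$, using fresh uniform guesses $c_i$. Each port is used at most once. The join *spills* if all $m$ guesses are wrong. Its *record* consists of the guesses and the outcomes.

Put $d_i=x_i+y_i$ and $f_i=d_i+c_i$. The record is equivalent to
$$\big(d,\ f,\ (x_i)_{i:f_i=1}\big).$$
The vector $f$ is uniform and independent of the contents of all cells. The vector $d$ is uniform subject to having sum $x+y$, independently of $(x_i)_i$. If there is no spill, the revealed $x_i$ form a proper subset of the port, and so are uniform. This gives:

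**Lemma 4.3 (Joins).** *The record of a join determines $x+y$. Joins spill with probability $2^{-m}$, independently of each other and of the cells. Condition on $x$, $y$, the bits outside the two ports, the earlier records, and whether the join spills. The record can then be sampled efficiently from $x+y$ if there is no spill, and from $(x,y)$ if there is.*

## 5 Many Rounds

### 5.1 Simulating a circuit

Let a circuit $C$ map a uniform string $s$ to an *observed* output $o(s)$ and a *hidden* output $h(s)$. By adding copy gates, we may assume that each gate has two inputs and that each value is used at most twice, counting uses as an output. Take $m=\Theta(\log(|C|/\delta))$ and prepare the following large cells, each of which needs $O(m)$ gates.

- For each input of $C$: a fair bit, and two ports with that value.
- For each gate $\phi$: fair bits $\alpha,\beta$, one port for each, and two ports with value $\phi(\alpha+d,\beta+d')$ for each of the four pairs $(d,d')$.
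- For each observed output: a port with value 0.
- For each hidden output: a fair bit $\alpha$, and a port with that value.

We now process $C$ in topological order. Suppose a gate has inputs $x,y$, available on ports. Join them to its ports for $\alpha,\beta$, which reveals $d=x+\alpha$ and $d'=y+\beta$. The two ports indexed by $(d,d')$ have value $\phi(x,y)$, and serve as the gate's output.

We join each observed output to its zero port, which reveals its value. Call the resulting string $o_\tau$. We join each hidden output $h_j$ to the port of its bit $\alpha$, which reveals $d=h_j+\alpha$. Let $B_j^c$ be rail $c+d$ of $\alpha$. This block is active exactly when $h_j=c$.

With probability $1-\delta/2$, no join spills. In the ideal experiment, each revealed sum other than $o(s)$ is masked by a fresh fair bit. These sums are therefore uniform, and independent of each other and of $s$.

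Define an algorithm $\mathrm{Sim}(o)$ as follows. It runs the preparation on its own coins, draws the masked sums uniformly, takes the other sums from $o$, and generates the records by Lemma 4.3. This has the right law jointly with $s$, because in the ideal experiment the kept cells are independent of the answers seen during preparation. Allowing error $\delta/2$ for the preparation, we obtain:

**Theorem 5.1 (Universality).** *Given a circuit $C$ and $\delta>0$, one can construct a strategy on $\mathcal P_N$ and an algorithm $\mathrm{Sim}$ with the following property. The history $\tau$ specifies a string $o_\tau$ and blocks $B_j^1$. If $H_j$ is the OR of the sources in $B_j^1$, then*
$$(\tau,\ o_\tau,\ H)\quad\text{is within }\delta\text{ of}\quad(\mathrm{Sim}(o(s)),\ o(s),\ h(s)).$$
*The size $N$ and all running times are polynomial in $|C|$ and $1/\delta$.*

By (F2), the posterior of $H$ given $\tau$ is, on average, within $O(\delta)$ of the posterior of $h(s)$ given $o(s)=o_\tau$.

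### 5.2 INCR

To make the next query hard to choose, we use a bit that the history determines but that no efficient algorithm can predict.

**Lemma 5.2 (Padding).** *Consider a polynomial-time strategy built from cells as in Section 4, with error $o(1)$ and $b\to\infty$. Suppose its history names, in some order $B^0,B^1$, the rails of a designated bit that is not part of a port. Let $\theta$ indicate that $B^1$ is active. Suppose that*

*(a) some function $\hat\theta(\tau)$ equals $\theta$ with probability $1-o(1)$, and*

*(b) every polynomial-time algorithm predicts $\theta$ from $\tau$ with probability at most $0.6$ for all large $\kappa$.*

*Then for every $\varepsilon\in(0,1)$, the same strategy gives an $n^{1-\varepsilon}$-hard family of fair pair pipelines.*

The proof is in Appendix A.1.

If one-way functions exist, so does a pseudorandom generator $F:\{0,1\}^\kappa\to\{0,1\}^{2\kappa}$ [16]. Apply Theorem 5.1 with $\delta=1/\kappa$ to the following circuit. Its hidden output is a fair bit $\theta$. Its observed output is $F$ of a uniform seed if $\theta=0$, and a uniform string if $\theta=1$. Testing whether $o_\tau$ is in the range of $F$ gives (a). A predictor violating (b), composed with Sim, would break $F$. This proves that (i) implies (ii) below. Clearly (ii) implies (iii), and Appendix A.2 shows that (iii) implies (i).

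**Theorem 5.3 (Hardness of INCR).** *The following are equivalent.*

*(i) One-way functions exist.*

*(ii) For every $\varepsilon\in(0,1)$ there is an $n^{1-\varepsilon}$-hard family of fair pair pipelines.*

*(iii) There is a 1-hard family in* DAG.

### 5.3 EVAL

The same simulation places EVAL exactly. Here SZK is the class of promise problems with statistical zero-knowledge proofs. The proof is in Appendix A.3.

**Theorem 5.4 (Complexity of EVAL).** EVAL *is SZK-complete, both on* DAG *and on fair pair pipelines.*

## 6 Two Rounds

With only two rounds, we cannot assemble large cells or choose ports adaptively. Our cells have a constant number of bits, so a constant fraction of the joins spill. We therefore use a linear system, for which all joins can be made at once, and spread it out so that spills are harmless.

**A sparse system:** The strategy draws a uniform matrix $A$ with $M=\kappa^2$ rows and with columns $0,\dots,\kappa$. The variables are independent bits:

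- a fair bit $\theta$;
- fair bits $s_{ij}$ for $0\le j\le\kappa$ and $g_{ij}$ for $1\le j\le\kappa$, in each row $i$;
- a noise bit $e_i$ in each row $i$.

Write $g_{i0}=e_i$ and $g_{i,\kappa+1}=0$. The *checks* are the sums
$$s_{ij}+s_{i+1,j}\quad(i<M),\qquad A_{ij}s_{ij}+g_{ij}+g_{i,j+1},\qquad\theta+s_{1,0}.\tag{1}$$
We call the last one the *target check*. Each check has at most three variables, and each variable is in at most three checks.

Put $s=(s_{1,j})_j$. The checks of the first kind are uniform and independent of $(s,e,\theta)$. Given these checks and $(s,e,\theta)$, the checks of the second kind in row $i$ are uniform subject to their sum. That sum is $(As+e)_i$ plus a known combination of checks of the first kind. Hence, given $A$,
$$\text{the values of (1) determine }(As+e,\ \theta+s_0)\text{, and can be sampled from it.}\tag{2}$$

**Lanes:** Let $L$ be the power of 4 in $[\kappa,4\kappa)$. Take a multigraph $\Gamma$ on $L$ vertices, called *lanes*, with constant maximum degree $D$, in which every set $S$ of at most $L/2$ lanes has at least $|S|$ outgoing edges. The Gabber–Galil expander [12] has this property once loops are removed and each edge is repeated a constant number of times.

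Replace each variable $z\ne\theta$ by independent *pieces* $z_t$, one per lane $t$. The pieces of a fair variable are fair. The pieces of a noise variable are 1 with probability $1/(L+1)$. For each check $\chi$ and edge $f$ of $\Gamma$, add a fair piece $u_{\chi f}$. Define the *lane checks*
$$(\chi,t):\qquad\sum_{z\in\chi,\ z\neq\theta}z_t+\sum_{f\ni t}u_{\chi f}.$$
The bit $\theta$ is a single piece. It is added to lane $t^*$ of the target check, where the strategy draws $t^*$ uniformly. Each lane check has at most $D+3$ terms, and each piece occurs in at most three lane checks.

**The strategy:** Fix a constant $m$ with $(D+3)2^{-m}\le1/(200D)$.

1. In round one, prepare cells with total error $1/\kappa$. For each piece, a cell holds the piece and three ports with its value. For each lane check, a cell holds one port per term, and the values of these ports are uniform subject to having sum 0.
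2. In round two, join each port of each lane check to a port of the corresponding piece, and open the discarded copies.

Every cell has a constant number of bits. For a noise piece we set $\ell(\omega)=\log_2L$ when the piece is 0, and $\ell(\omega)=0$ when it is 1. So Lemma 4.1 applies, and $N$ is polynomial in $\kappa$. Appendix A.4 verifies conditions (a) and (b) of Lemma 5.2 for the rails of $\theta$, which gives:

**Theorem 6.1 (Two Rounds Suffice).** *Under the LPN assumption, for every $\varepsilon\in(0,1)$ there is an $n^{1-\varepsilon}$-hard family of fair pair pipelines whose strategy uses two rounds.*

## 7 Few Loose Ends

We now allow pair pipelines with arbitrary probabilities. A source is *confirmed* if it is a parent of a leaf that was answered 1. It is a *loose end* if it is confirmed and is also a parent of an unqueried two-parent leaf. The strategies above leave many loose ends, and we show that this is necessary. A strategy can always remove its loose ends by further queries, although it may need many.

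**The posterior:** Fix a history with query set $Q$. Let $K$ consist of the confirmed sources and the sources of probability 1, and let $U$ be the remaining sources. For $v\in U$ and $H\subseteq U$, put
$$a_v=\frac{p(v)}{1-p(v)}\prod_{\substack{e\in Q:\ v\text{ is the only}\\\text{parent of }e\text{ in }U}}(1-p(e)),\qquad w(H)=\prod_{v\in H}a_v\prod_{\substack{e\in Q:\ e\text{ has two}\\\text{parents in }H}}(1-p(e)).$$
Every queried leaf with a parent in $U$ was answered 0. So the posterior probability that the correct sources are $K\cup H$ is proportional to $w(H)$.

Let $Z(S)=\sum_{H\subseteq S}w(H)$. For $v\in S$, draw a fresh bit $X(e)$ for each queried leaf between $v$ and $S-v$. Let $J$ be the set of sources joined to $v$ by a leaf that drew 1. Then
$$Z(S)=Z(S-v)+a_v\,\mathbb E\,Z(S-v-J).\tag{3}$$

**The sampler:** Fix an order on the sources. The procedure $\mathrm{Bit}(v,S)$ repeats the following steps until it returns.

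1. With probability $1/(1+a_v)$, return 0.
2. Otherwise start a *trial*, and draw $J=\{u_1<\dots<u_d\}$.
3. For $i=1,\dots,d$, call $\mathrm{Bit}(u_i,S_i)$, where $S_i=S-\{v,u_1,\dots,u_{i-1}\}$. Abandon the trial as soon as a call returns 1.
4. If the trial was not abandoned, return 1.

We claim that the procedure returns 0 with probability $Z(S-v)/Z(S)$. By induction on $|S|$, the probabilities in step 3 telescope, so a trial succeeds with probability $\rho=\mathbb E\,Z(S-v-J)/Z(S-v)$. The procedure then returns 0 with probability $1/(1+a_v\rho)$, which proves the claim by (3).

Thus $\mathrm{Bit}(v,U)$ samples $X(v)$ from the posterior. We sample the sources in order, resetting $p(v)$ to the sampled value after each step. Finally, if a leaf $e$ was queried and all its parents are correct, we set $X(e)$ to its answer. Otherwise we draw $X(e)$ afresh. Appendix A.5 bounds the running time.

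**Theorem 7.1 (Exact Sampling).** *On every pair pipeline, the algorithm samples the posterior exactly. Suppose the history comes from a strategy that always finishes with at most $r$ loose ends. Then the algorithm uses $O(n^2(n+1)^r)$ arithmetic operations and coin tosses, in expectation over the history and its own coins.*

By Lemma 2.1, for fixed $r$ we can then solve INCR with any inverse-polynomial error, with high probability, in expected polynomial time. In the analysis we may fix the strategy's coins and delete the leaves that it can never query. A one-round strategy then has no loose ends, so Theorem 6.1 cannot be improved to one round.

## 8 Conclusion

We showed that interactive queries about pairs of fair coins can reproduce the posterior of any efficiently samplable model. For answers drawn from the model and additive error, this ties the hardness of incremental selection exactly to one-way functions. Under LPN two rounds suffice, while strategies with few loose ends are tractable on all pair pipelines. Our hard pipelines have sources of large out-degree. We leave open whether hardness persists with bounded degree, and whether the greedy strategy can reach a hard state.

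## References

[1] M. Ajtai. Secure computation with information leaking to an adversary. In *STOC*, 2011.

[2] K. Anand and M. Jerrum. Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.*, 2022.

[3] M. Andrychowicz, S. Dziembowski, and S. Faust. Circuit compilers with $O(1/\log n)$ leakage rate. In *EUROCRYPT*, 2016.

[4] B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography with constant input locality. *J. Cryptology*, 2009.

[5] D. Beaver. Efficient multiparty protocols using circuit randomization. In *CRYPTO*, 1991.

[6] I. Berman, A. Degwekar, R. D. Rothblum, and P. N. Vasudevan. Statistical difference beyond the polarizing regime. In *TCC*, 2019.

[7] D. E. Browne and T. Rudolph. Resource-efficient linear optical quantum computation. *Phys. Rev. Lett.*, 2005.

[8] X. Chen, Z. Chen, K. Liu, and X. Zhang. Subquadratic counting via perfect marginal sampling. arXiv:2604.02235, 2026.

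[9] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth, A. S. Wein, and I. Zadik. Statistical and computational phase transitions in group testing. In *COLT*, 2022.

[10] P. Dagum and M. Luby. Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artif. Intell.*, 1993.

[11] N. Dalvi, A. Parameswaran, and V. Rastogi. Minimizing uncertainty in pipelines. In *NIPS*, 2012.

[12] O. Gabber and Z. Galil. Explicit constructions of linear-sized superconcentrators. *J. Comput. Syst. Sci.*, 1981.

[13] A. Gilchrist, A. J. F. Hayes, and T. C. Ralph. Efficient parity-encoded optical quantum computing. *Phys. Rev. A*, 2007.

[14] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. In *ICML*, 2024.

[15] M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In *FOCS*, 2014.

[16] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

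[17] M. Huber. Partially recursive acceptance rejection. arXiv preprint, 2017.

[18] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[19] A. Krause and C. Guestrin. Optimal value of information in graphical models. *JAIR*, 2009.

[20] A. Moitra. Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM*, 2019.

[21] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM*, 2003.

[22] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[23] D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.

[24] Y. Yoshida, M. Yamamoto, and H. Ito. An improved constant-time approximation algorithm for maximum matchings. In *STOC*, 2009.

## A Proofs

### A.1 Padding

Let $n_0$ be the number of nodes of $\mathcal P_N$, and let $W=n_0^{\lceil2/\varepsilon\rceil}$. Lay out first all copies of the cell containing the designated bit, so that their positions do not depend on the coins. In each copy, mark one source in each rail of that bit. Attach $W$ new one-parent leaves of probability 1 to each marked source. The result is a fair pair pipeline with $n\le n_0(W+1)$ nodes. Both $n_0$ and $n^{1-\varepsilon}$ are $o(W)$.

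The discarded copies are opened, so only two marked sources remain uncertain: $v_0\in B^0$ and $v_1\in B^1$. Modify the law of $(\tau,X)$ by overwriting $B^{\hat\theta}$ with fresh fair bits and $B^{1-\hat\theta}$ with zeros. With probability $1-o(1)$, the block $B^{\hat\theta}$ was the only active one of the two, by (a). By Section 4.1 it was then a uniform nonzero string. So the modification changes the law by $o(1)$. By (F2), it changes the posterior by $o(1)$ on a set of histories of probability $1-o(1)$. Fix such a history.

Say that a query *points to* $c$ if $v_c$ is one of its parents and $v_{1-c}$ is not. In the modified posterior, $X(v_{\hat\theta})$ is a fair bit independent of all other sources, and $X(v_{1-\hat\theta})=0$. By (F1), in the true posterior:

- Querying $v_{\hat\theta}$ leaves uncertainty $o(W)$.
- A query that does not point to $\hat\theta$ leaves at least $W/4-o(W)$. Indeed, in the modified posterior it either does not involve $v_{\hat\theta}$ or is constantly 0.

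So for large $\kappa$, every solution with error $n^{1-\varepsilon}$ points to $\hat\theta$. An algorithm succeeding with probability $2/3$ for infinitely many $\kappa$ would predict $\theta$ with probability $2/3-o(1)$, contradicting (b). ∎

### A.2 INCR without one-way functions

We use the following theorem of Impagliazzo and Luby [18]. Suppose one-way functions do not exist. Let $\Phi(1^\kappa,\cdot)$ be computable in polynomial time, let $\xi$ be a uniform string of polynomial length, and let $c$ be a constant. Then there is a randomized polynomial-time algorithm $\mathcal A$ such that, for infinitely many $\kappa$, the pairs $(\xi,\Phi(\xi))$ and $(\mathcal A(1^\kappa,\Phi(\xi)),\Phi(\xi))$ are within $\kappa^{-c}$.

Given any family in DAG, let $\xi$ supply the coins for the generator, for $X$ and for the strategy, and let $\Phi(\xi)=(G,\tau)$. For the infinitely many good $\kappa$, Markov's inequality shows that with probability $1-o(1)$ over $(G,\tau)$, the algorithm $\mathcal A$ samples $X$ within $\kappa^{-c/2}$ of its posterior. Choose $c$ so that this is at most $1/(4n)$. By Lemma 2.1, independent runs of $\mathcal A$ solve INCR with error 1 with probability $1-o(1)$. So the family is not 1-hard. ∎

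### A.3 EVAL

**Membership:** The triangular discrimination of two laws $D_0,D_1$ is
$$\mathrm{TD}=\frac12\sum_y\frac{(D_0(y)-D_1(y))^2}{D_0(y)+D_1(y)}=1-4\,\mathbb E\,\mathrm{Var}(\beta\mid y),$$
where $\beta$ is a fair bit and $y\sim D_\beta$. For laws given by sampling circuits, distinguishing $\mathrm{TD}\ge\frac12+\frac1{\mathrm{poly}}$ from $\mathrm{TD}\le\frac12-\frac1{\mathrm{poly}}$ is in SZK [6].

Let $G$ have $n'$ leaves. We may assume $0\le a\le n'/4-1$, since otherwise the answer is trivial. Let $D_\beta$ be the law of $(\tau,l,Y(l)+\beta)$ for a uniform leaf $l$. Then $\mathrm{TD}=1-4I(\sigma)/n'$. With $\mu=1-(4a+2)/n'$, the two cases of EVAL become $\mathrm{TD}\ge\mu+2/n'$ and $\mathrm{TD}\le\mu-2/n'$.

Now toss a visible fair coin. On heads, output a sample of $D_\beta$. On tails, output $\beta$ with probability $1-\mu$, and a blank otherwise. The new discrimination is $(\mathrm{TD}+1-\mu)/2$, which is at least $\frac12+\frac1{n'}$ or at most $\frac12-\frac1{n'}$.

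**Hardness:** It is SZK-complete to decide whether two circuit-sampled laws $D_0,D_1$ have distance at least $1-2^{-\kappa}$ or at most $2^{-\kappa}$, where the circuits have size polynomial in $\kappa$ [21]. Apply Theorem 5.1 with $\delta=1/\kappa$, a fair hidden bit $\theta$, and an observed sample of $D_\theta$. Pad as in Appendix A.1, with $W=n_0^2$.

If the laws are far apart, $\tau$ determines $\theta$ up to error $o(1)$. The argument of Appendix A.1 then gives $I(\sigma)=W/4+o(W)$. If they are close, each of $X(v_0),X(v_1)$ is, jointly with $\tau$, within $o(1)$ of an independent bit of probability $1/4$. By (F1), $I(\sigma)=2\cdot\frac3{16}W+o(W)$. The threshold $a=\lfloor W/3\rfloor$ separates the two cases for large $\kappa$. ∎

### A.4 Two Rounds

We work in the ideal experiment, which is within $o(1)$ of the real one.

**The history determines $\theta$:** The sums revealed by the joins of a lane check add up to its value. When we add the lane checks $(\chi,t)$ over all $t$, each $u_{\chi f}$ cancels. So the history gives the values of (1) with every variable $z\ne\theta$ set to $\sum_tz_t$.

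By (2), we obtain $As+e$ and $\theta+s_0$ for these variables. The noise rate $\eta$ satisfies
$$1-2\eta=\Big(\frac{L-1}{L+1}\Big)^L\ge\frac1{16},$$
so $\eta\le15/32$. By Hoeffding's inequality, $As$ differs from $As+e$ in fewer than $31M/64$ places, except with probability $e^{-\Omega(M)}$. For each $s'\ne s$, the vector $A(s+s')+e$ is uniform, so $As'$ is this close with probability $e^{-\Omega(M)}$. Since $M=\kappa^2$, a union bound shows that $s$, and hence $\theta$, is determined with probability $1-o(1)$. This is (a).

**Exposed lanes:** Add dummy spill indicators, each 1 with probability $2^{-m}$, so that every lane check has exactly $D+3$ indicators. Call a lane check *exposed* if one of its indicators is 1. Exposures are independent of each other, of the pieces, of $A$ and of $t^*$. Each has probability at most $1/(200D)$.

Given the pieces and the indicators, the records of different lane checks are independent. The sums revealed at a lane check are uniform subject to their total. By Lemma 4.3, its records can therefore be sampled from its value if it is not exposed, and from its terms in any case.

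By Hoeffding's inequality and a union bound, with probability $1-o(1)$ every check $\chi$ has at most $L/(100D)$ exposed lanes. Delete these from $\Gamma$. A union of components of the remaining graph has at most $L/100$ outgoing edges in $\Gamma$. So if its size is at most $L/2$, its size is at most $L/100$. Adding the components of size at most $L/2$ one at a time shows that they have total size at most $L/100$. Hence there is a component $C_\chi$ with at least $0.98L$ lanes.

Call the run *good* if these components exist and $t^*$ lies in the component of the target check. This has probability at least $0.98-o(1)$.

**Simulation:** Fix $A$, $t^*$ and the indicators of a good run. Each variable $z\ne\theta$ lies in at most three checks, so we can choose a set $T_z$ of $L/2$ lanes contained in $C_\chi$ for every $\chi\ni z$. Put $\tilde z=\sum_{t\in T_z}z_t$. These bits are independent. They are fair for fair variables, and for noise variables their rate $\tilde\eta$ satisfies
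$$0<1-2\tilde\eta=\Big(\frac{L-1}{L+1}\Big)^{L/2}\le\frac12 .$$

We show that the history can be sampled from the values of (1) at $(\tilde z,\theta)$. Draw the pieces $z_t$ with $t\notin T_z$, and the pieces $u_{\chi f}$ for edges $f$ not contained in $C_\chi$. These are independent of $(\tilde z,\theta)$. Then treat each check $\chi$ as follows.

- For $t\notin C_\chi$, every term of $(\chi,t)$ has been drawn. So we can sample its records.
- The lane checks with $t\in C_\chi$ are not exposed, so we need only their values. The fair pieces $u_{\chi f}$ with $f$ inside $C_\chi$ occur nowhere else. As $C_\chi$ is connected, they make these values uniform subject to their total, given all other pieces. The total is the value of $\chi$ at $(\tilde z,\theta)$ plus a sum of drawn pieces.

The preparation is simulated on independent coins, as in Section 5.1. Together with (2), this gives an efficient algorithm that receives $(A,\ As+e,\ \theta+s_0)$ with noise rate $\tilde\eta$, draws $t^*$ and the indicators, and outputs a history. Jointly with $\theta$, its output is within $0.02+o(1)$ of the true history.

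**Unpredictability:** Take an LPN challenge $(A',y')$ with $\kappa$ columns and $M$ rows. Draw a uniform column $a$ and fair bits $s_0,\theta$. Let $A=(a\mid A')$, and let $y$ be $y'+s_0a$ plus independent noise that raises the rate from $1/4$ to $\tilde\eta$.

If the challenge is an LPN sample, $(A,y,\theta+s_0)$ is a correctly distributed input for the simulation. If $y'$ is uniform, this triple is independent of $\theta$. Under LPN, every efficient predictor of $\theta$ from the true history thus succeeds with probability at most $0.52+o(1)$. This is (b). ∎

### A.5 Running time of the sampler

Fix the coins of the strategy. A trial costs $O(n)$ operations, apart from the trials nested inside it, and updating the weights after each source costs $O(n)$. So it suffices to show that sampling one source $v$ takes at most $2(n+1)^r$ trials in expectation.

Jointly with the history, the values sampled before $v$ have the same law as the true values. We may therefore condition on them, which sets their probabilities to 0 or 1 and leaves the strategy unchanged. Let $K_0$ be the sources that now have probability 1. Histories with $v\in K$ need no trials, and we omit them below.

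**Unrolling the recursion:** Fix a history, and let $T(v,S)$ be the expected number of trials in $\mathrm{Bit}(v,S)$, including nested ones. The expected number of top-level trials is
$$\frac{a_v}{1+a_v\rho}=\frac{a_vZ(S-v)}{Z(S)}.$$
Given $J$, a trial reaches its $i$-th call with probability $Z(S_i)/Z(S-v)$. By Wald's identity, $F(v,S)=Z(S)T(v,S)$ satisfies
$$F(v,S)=a_v\Big(Z(S-v)+\mathbb E\sum_iF(u_i,S_i)\Big).\tag{4}$$

Call a two-parent leaf $e$ *live* if $X(e)=1$. The *walk* from $v$ in a set of sources repeatedly moves to the smallest unvisited source of the set that is joined to the current one by a live leaf of $Q$. It stops when there is none. For a sequence $P$ of distinct sources and a set $H$ disjoint from it, let $g(P,H)$ be the prior probability that $P$ is a prefix of the walk from its first element in $P\cup H$. We claim that
$$F(v,S)=\sum_{P,H}\Big(\prod_{u\in P}a_u\Big)\,w(H)\,g(P,H),\tag{5}$$
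where $P$ ranges over sequences in $S$ that start at $v$, and $H\subseteq S\setminus P$.

This follows from (4) by induction on $|S|$. The terms with $P=(v)$ give $a_vZ(S-v)$. Suppose $P=(v,P')$, where $P'$ starts at $u$. The pair $(P',H)$ occurs in the expansion of $\sum_iF(u_i,S_i)$ exactly when $u$ is the smallest element of $J\cap(P'\cup H)$. This has the same probability as the first step of the walk going to $u$. The later steps use different leaves, which proves (5).

**Averaging over histories:** Let $c(\tau)$ be the prior probability that the correct sources are exactly $K$, and that $X(e)$ equals the recorded answer for each $e\in Q$ with all its parents in $K$. A possible history occurs exactly when its queries have the recorded answers, so $\Pr(\tau)=c(\tau)Z(U)$. The expected number of trials is therefore
$$\sum_{\tau,P,H}c(\tau)\Big(\prod_{u\in P}a_u\Big)w(H)\,g(P,H).\tag{6}$$
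Each term is the prior probability of the event $E(\tau,P,H)$ defined by the following conditions, which concern disjoint sets of bits of $X$.

1. The correct sources are exactly $K\cup P\cup H$.
2. For each $e\in Q$ with all its parents in $K$, the bit $X(e)$ equals the recorded answer.
3. We have $X(e)=0$ for each $e\in Q$ that has exactly one parent in $U$, if that parent is in $P\cup H$. We also have $X(e)=0$ for each $e\in Q$ with two parents in $H$.
4. The sequence $P$ is a prefix of the walk from $v$ in $P\cup H$.

**Bounding the overlap:** Fix an outcome $X$ and a set $R$ of sources. We show that $X$ lies in at most two events $E(\tau,P,H)$ for which $R$ is the set of loose ends of $\tau$.

Suppose it lies in one. Let $C$ be the set of sources reachable from $v$ through correct sources outside $K_0\cup R$, along live leaves, whether queried or not. This set depends only on $X$ and $R$. It contains $P$ by condition 4.

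The set $C$ is disjoint from $K$. Otherwise, some live leaf $e$ joins a source $u'\in C\setminus K$ to a source $u\in C\cap K$. Since $u\notin K_0\cup R$, it is confirmed and is not a loose end, so $e\in Q$. But $u'\in P\cup H$ by condition 1, and condition 3 then gives $X(e)=0$, a contradiction.

Now set the sources in $C$ to 0. The correct sources become $K\cup(H\setminus C)$. By conditions 2 and 3, every query in $Q$ now has its recorded answer. Running the strategy on this outcome therefore produces $\tau$. So $X$ and $R$ determine $\tau$, and with it $P\cup H$ and the walk from $v$ in this set.

After $P$, the walk takes at most one more step, since no live leaf of $Q$ joins two sources of $H$. So $P$ is either the whole walk or the walk without its last source, and $P$ determines $H$. This proves the bound of two.

There are at most $(n+1)^r$ choices of $R$. Every outcome thus lies in at most $2(n+1)^r$ of the events, and the sum (6) is at most $2(n+1)^r$. ∎
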